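# Contextual Bandits with Large Action Spaces: Pareto Optimality for Regret and Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose mean reward is linear in a $d$-dimensional action and whose action set is reached through a linear optimization oracle. With $M$ candidate reward models and horizon $T$, regret $O(\sqrt{dT\log M})$ is possible if the actions can be enumerated, while spanner-based oracle-efficient algorithms guarantee $O(d\sqrt{T\log M})$. We determine the Pareto frontier between regret and oracle calls. With $N\ge 2d$ actions and $Q$ calls, the minimax regret is

$$\min\Big\{T,\ \sqrt{dT\log M\,\Big(1+\frac{\min\{d,\log N\}}{\log Q}\Big)}\Big\}$$

up to universal constants, provided that $Q$ exceeds a fixed polynomial in $dT$ and $M$ exceeds a fixed polynomial in $Q$. A new algorithm, `ProbeIGW`, attains this rate. The lower bound holds for a fixed action set, i.i.d. contexts and unlimited computation. For families of $m$-subsets, polynomially many calls cost a factor $\tilde\Theta(\sqrt m)$ in regret. If injective one-way functions exist, a polynomial loss persists for efficient regression-based algorithms even when they can read the oracle's code.

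## 1 Introduction

Contextual bandits extend the multi-armed bandit problem to decisions that depend on side information. In slate recommendation, routing and matching, the feasible decisions are too numerous to list. Each is described by $d$ features, and a solver finds the best decision for any linear score. Zhu et al. (2022) gave efficient general-purpose algorithms for this setting, allowing the reward to depend on the context through an arbitrary model class.

Their guarantee exceeds the statistically optimal regret by a factor $\sqrt d$. Optimal algorithms explore with a G-optimal design, whose computation involves maximizing a convex quadratic over the actions. Efficient algorithms substitute a barycentric spanner, whose variance can be $d$ times larger. This leaves open whether the loss comes from the spanner or is shared by all algorithms that rely on the solver.

We settle this question. Our contributions are as follows.

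1. **An Algorithm for Every Oracle Budget.** `ProbeIGW` builds its design from Gaussian queries. With $\tilde O(kd)$ calls per round, it reduces the variance loss from $d$ to $O(1+\min\{d,\log N\}/\log k)$.
2. **A Matching Lower Bound.** No policy with a comparable number of calls improves on this by more than a constant factor. The policy may know the entire model class, so no regression oracle can help. On general action sets, the spanner's factor $\sqrt d$ is necessary up to $\sqrt{\log Q}$.
3. **Combinatorial and Explicit Action Sets.** The loss for families of $m$-subsets is $\tilde\Theta(\sqrt m)$. Under a standard cryptographic assumption, efficient regression-based algorithms lose a factor $d^{1/4-\beta}$, for every $\beta>0$, even when given the solver's code.

## 2 Related Literature

Reductions from contextual bandits to regression go back to the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020). For linearly structured actions, Foster et al. (2020) and Foster et al. (2021) obtain regret $O(\sqrt{dT\log M})$ by solving design problems over all actions. Xu and Zeevi (2020) and Zhu et al. (2022) use the barycentric spanners of Awerbuch and Kleinberg (2008). The latter paper is the closest to ours. We adopt its gap-reweighted design, and its idea of handling the weights by a grid of linear queries. For unstructured actions, Agarwal et al. (2012) prove a nearly tight statistical lower bound, and Chase et al. (2025) prove a tight one for bandits with expert advice.

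G-optimal designs are due to Kiefer and Wolfowitz (1960). We use the classical vertex-direction update (Wynn, 1970), initialized as in Kumar and Yıldırım (2005). Katz-Samuels et al. (2020) use Gaussian linear queries for experimental design. Brieden et al. (2001) show that polynomially many oracle calls approximate the diameter of a convex body within $\Theta(\sqrt{d/\log d})$ and no better. Both random probing and the picture of a ball with a hidden spike come from that line of work.

Geometric hardness alone does not imply a regret lower bound, because rewards guide the learner toward hidden actions. Indeed, without contexts, the rate $\tilde O(d\sqrt T)$ is attainable efficiently (Hazan and Karnin, 2016), and in the stochastic case one call per round suffices (arXiv:2612.40460). Our lower bound shows that with contexts, a learner can collect $\Omega(\log M)$ nats of evidence and still be unable to locate a hidden action. Hazan and Koren (2016) prove oracle lower bounds for unstructured experts, and van Erven et al. (2025) give oracle-efficient algorithms for linear models with random action sets. Neither treats the trade-off studied here.

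## 3 Problem Formulation

### 3.1 Models

The learner knows a class $\mathcal F$ of at most $M$ maps $\theta:\mathcal X\to\mathbb R^d$, where $M\ge2$. In round $t\le T$, the environment chooses a context $x_t\in\mathcal X$ and a nonempty compact action set $A_t\subset\mathbb R^d$ with $|A_t|\le N$. We allow $N=\infty$.

The learner sees $x_t$ and accesses $A_t$ through an oracle. On input $q\in\mathbb R^d$, the oracle returns a point of $\arg\max_{a\in A_t}\langle q,a\rangle$, with a tie-breaking rule that is part of the instance. The learner plays $a_t\in A_t$ and observes $r_t\in[-1,1]$ with conditional mean $\langle\theta^*(x_t),a_t\rangle$, where $\theta^*\in\mathcal F$ is unknown. We assume $|\langle\theta(x_t),a\rangle|\le1$ for all $\theta\in\mathcal F$ and $a\in A_t$. The regret is

$$\mathcal R=\mathbb E\sum_{t=1}^T\Big(\max_{a\in A_t}\langle\theta^*(x_t),a\rangle-\langle\theta^*(x_t),a_t\rangle\Big).$$

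A *forecaster with error* $\mathcal E\ge1$ outputs a vector $\hat\theta_t$ before each action, such that $|\langle\hat\theta_t,a\rangle|\le1$ on $A_t$ and

$$\mathbb E\sum_{t=1}^T\langle\hat\theta_t-\theta^*(x_t),a_t\rangle^2\le\mathcal E .$$

Exponential weights gives $\mathcal E=8\log M$ (Appendix E). A *regression-based policy* is told $\mathcal E$ and uses $\mathcal F$ only through these forecasts.

Logarithms are natural, and $c,C$ denote positive universal constants. Throughout,

$$h=\min\{d,\log N\},\qquad \kappa(k)=1+\frac{h}{\log k}.$$

### 3.2 Pareto Optimality

A policy is *$Q$-admissible* if, on every instance, it almost surely plays feasible actions and makes at most $Q$ calls in total. Its computation is unrestricted.

**Definition 3.1 (Pareto Frontier).** The frontier is the function

$$\mathcal R^*(Q)=\sup_{\mathcal X,\ |\mathcal F|\le M}\ \inf_{Q\text{-admissible policies}}\ \sup_{\text{instances}}\ \mathcal R .$$

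A $Q$-admissible policy is *Pareto optimal* if its regret is at most $C\,\mathcal R^*(Q)$ on every instance.

## 4 Algorithms and Theory

### 4.1 Designs from Gaussian Probes

Fix an action set $A$, a forecast $\hat\theta$, a greedy action $\hat a\in\arg\max_{a\in A}\langle\hat\theta,a\rangle$ and a parameter $\eta>0$. Define

$$\hat\Delta(a)=\langle\hat\theta,\hat a-a\rangle,\qquad w(a)=1+\eta\hat\Delta(a),\qquad \bar a=a/\sqrt{w(a)} .$$

Then $1\le w(a)\le W:=1+2\eta$. A *design* is a finitely supported distribution $\nu$ on $A$, and its matrix is $V=\sum_a\nu(a)\bar a\bar a^\top$. We want $\|\bar a\|^2_{V^{-1}}$ to be small for every action.

To find a poorly covered action, we query the oracle in a direction $v\sim\mathcal N(0,V^{-1})$. Well-covered actions typically score $O(\sqrt{dh})$, so an action with much larger variance has a fair chance of outscoring all of them.

For an integer $k\ge3$, set $\rho=\sqrt{45d(h+\log k)}$ and

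$$n_0=\lfloor20d\log(dW)\rfloor+1,\qquad n_1=\lceil8k\log(2n_0T)\rceil,\qquad n_2=\lceil\log_2\sqrt W\rceil+1 .$$

We describe the procedure when $A$ spans $\mathbb R^d$. Appendix A.1 removes this assumption.

> **Algorithm 1: `ProbeDesign`**
>
> 1. For $j=1,\dots,d$, take a unit vector $b_j$ orthogonal to $a^1,\dots,a^{j-1}$ and find $a^j\in\arg\max_{a\in A}|\langle b_j,a\rangle|$. Let $\nu$ be uniform on $a^1,\dots,a^d$.
> 2. Draw $n_1$ independent probes $v\sim\mathcal N(0,V^{-1})$. For each probe and each $j\in[n_2]$, call the oracle on $v+2^{-j}\rho\eta\hat\theta$.
> 3. If some returned action $a$ has $\|\bar a\|_{V^{-1}}^2>2d$, replace $\nu$ by $(1-\frac1{2d})\nu+\frac1{2d}\delta_a$ and go to step 2. Otherwise output $\nu$.

**Theorem 4.1.** `ProbeDesign` makes at most $4d+n_0n_1n_2$ calls. With probability at least $1-1/T$, its output satisfies

$$\max_{a\in A}\|\bar a\|^2_{V^{-1}}\le D:=45\,d\,\kappa(k).$$

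### 4.2 Regret Minimization

The policy mixes the design with the greedy action, discounting each exploratory action by its estimated gap.

> **Algorithm 2: `ProbeIGW`**
>
> Set $\eta=\sqrt{6T/(D\mathcal E)}$. In each round $t$:
>
> 1. Receive $\hat\theta_t$ and find a greedy action $\hat a$ with one call.
> 2. Run `ProbeDesign` on $A_t$ to obtain $\nu$.
> 3. Draw $a\sim\nu$. Play $a$ with probability $1/w(a)$, and play $\hat a$ otherwise.

**Theorem 4.2.** `ProbeIGW` makes $O(kd\log^3(2dT))$ calls per round. For arbitrary, possibly adaptive, contexts and action sets,

$$\mathcal R\le17\sqrt{d\,\kappa(k)\,T\,\mathcal E}+2 .$$

Apart from the oracle and the forecaster, each round takes $\mathrm{poly}(k,d,\log T)$ arithmetic operations. Already for $k=3$, the factor $d$ in the spanner guarantee becomes $\sqrt{d(1+\min\{d,\log N\})}$.

## 5 Pareto Optimality Conditions

Our main result shows that this trade-off cannot be improved.

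**Theorem 5.1.** There is a universal constant $C_0$ such that, if $N\ge2d$, $Q\ge C_0(dT)^3$ and $M\ge Q^{80}$, then

$$\mathcal R^*(Q)=\Theta\Big(\min\Big\{T,\sqrt{d\,\kappa(Q)\,T\log M}\Big\}\Big),$$

and `ProbeIGW` with $k=\lceil\sqrt Q\rceil$ and exponential weights is Pareto optimal. The lower bound holds with one action set shared by all rounds and i.i.d. uniform contexts.

Some condition on $M$ is necessary. If $Q\ge TM$, the learner can list a greedy action of every model in every round. Running step 3 of Algorithm 1 against this whole list gives $D=2d$, and hence regret $O(\sqrt{dT\log M})$. We have not optimized the exponent 80.

We obtain the lower bound from a geometric construction and a general statistical lemma.

**Definition 5.2 (Hiding Scheme).** Let $p\le d$ and $s\ge1$. A *$(p,s)$-hiding scheme* consists of a finite set $A_0\subset\mathbb R^d$, a linear map $\Psi:\mathbb R^d\to\mathbb R^p$, a finitely supported random unit vector $u\in\mathbb R^p$, and a point $z(u)\in\mathbb R^d$ for each value of $u$. A query $q$ *exposes* $u$ if $\langle q,z(u)\rangle>\max_{a\in A_0}\langle q,a\rangle$. We require:

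- **(H1)** $\|\Psi a\|\le1$ for all $a\in A_0$, and $\Psi z(u)=su$.
- **(H2)** $\mathbb Eu=0$ and $\mathbb Euu^\top=I_p/p$.
- **(H3)** Every fixed $q$ exposes $u$ with probability at most $Q^{-18}$.

**Lemma 5.3.** Let $Q\ge C_0dT$ and $M\ge Q^{80}$, and fix a $(p,s)$-hiding scheme. There is a class of at most $M$ models for which every $Q$-admissible policy has, on some instance,

$$\mathcal R\ge\tfrac1{20}\min\big\{T,\ s\sqrt{pT\log M}\big\}.$$

The instance has i.i.d. uniform contexts. Its action set is fixed and consists of $A_0$ and at most $Q^8$ points $z(u)$.

In the proof, each model assigns a direction $u$ to each context, and only the points $z(u)$ of the true model are feasible. Actions in $A_0$ receive a signal $s$ times weaker than these points do, so evidence accumulates slowly. We choose the directions as a nearly orthogonal code. A truncated second-moment argument then shows that partial evidence about the model does not help to expose any of its directions.

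**Lemma 5.4.** If $N\ge2d$ and $Q\ge C_0dT$, there is a hiding scheme with $s^2p\ge c\,d\,\kappa(Q)$ for which the action sets in Lemma 5.3 have at most $N$ points.

*Proof of Theorem 5.1.* Lemmas 5.3 and 5.4 give the lower bound. For the upper bound, apply Theorem 4.2 with $\mathcal E=8\log M$ and $k=\lceil\sqrt Q\rceil$. The total number of calls is $O(\sqrt Q\,dT\log^3(2dT))$, which is at most $Q$ when $C_0$ is large. Finally, $\kappa(k)\le2\kappa(Q)$, and regret never exceeds $2T$. ∎

## 6 Pareto Frontiers of Different Action Structures

The loss also occurs in combinatorial bandits with full-bandit feedback. Let $\mathcal R^*_m(Q)$ be the frontier when every action is the incidence vector of an $m$-subset of $[d]$, with rewards still normalized to $[-1,1]$.

**Theorem 6.1.** Let $Q\ge C_0(dT)^3$, $M\ge Q^{80}$ and $C_0\log^2Q\le m\le d/2$. Then

$$c\min\Big\{T,\ \frac1{\log m}\sqrt{\frac{dmT\log M}{\log Q}}\Big\}\le\mathcal R^*_m(Q)\le C\sqrt{dmT\log M}.$$

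Table 1 compares the rates.

| Action sets | Unlimited calls | Zhu et al. (2022) | Frontier with $Q$ calls |
|---|---|---|---|
| Arbitrary, $Q\le e^d$ | $O(\sqrt d)$ | $O(d)$ | $\Theta(d/\sqrt{\log Q})$ |
| $N$ actions, $Q\le N\le e^d$ | $O(\sqrt d)$ | $O(d)$ | $\Theta(\sqrt{d\log N/\log Q})$ |
| $m$-subsets, $Q=\mathrm{poly}(d,T)$ | $O(\sqrt d)$ | $O(d)$ | $\tilde\Theta(\sqrt{dm})$ |

**Table 1:** Regret divided by $\sqrt{T\log M}$, under the conditions of Theorems 5.1 and 6.1 and for $T\ge d^2\log M$.

These bounds give the learner the whole model class but keep the solver a black box. The next result treats the opposite situation.

**Theorem 6.2.** Suppose that injective one-way functions secure against polynomial-size circuits exist. Fix $\beta>0$ and an integer $b\ge2$. Consider any polynomial-time regression-based policy that receives the code of a polynomial-time oracle and always plays feasible actions. For infinitely many $d$, with $T=d^b$, there are an instance and a forecaster with error $\mathcal E=2$ on which

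$$\mathcal R\ge d^{3/4-\beta}\sqrt T .$$

With the same forecaster and an exact G-optimal design, the regret would be $O(\sqrt{dT})$.

## 7 Conclusion

We determined, up to universal constants, how regret depends on the number of linear optimization calls in contextual bandits with large action spaces. The loss incurred by barycentric spanners is nearly unavoidable in general, and Gaussian probes reduce it optimally on smaller action sets. Our characterization leaves out classes of size between $Q/T$ and $Q^{80}$, and the bound for $m$-subsets has logarithmic slack. It also remains open whether the exponent $3/4$ in Theorem 6.2 can be raised to $1$, and whether a gap persists when both the solver and the forecaster are given as efficient programs.

## A Analysis of Algorithms 1 and 2

### A.1 Proof of Theorem 4.1

**Finding the span.** Repeatedly query $\pm b$, where $b\ne0$ is orthogonal to all vectors recorded so far. Record a returned action that is not orthogonal to $b$, or record $b$ if there is none. After $2d$ calls, the recorded actions form a basis of the span of $A$. We run the procedure inside this span, which can only decrease $d$ and $D$. So assume that $A$ spans $\mathbb R^d$.

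**Number of updates.** Let $B=[b_1,\dots,b_d]$ and $c_j=|\langle b_j,a^j\rangle|>0$. The matrix $B^\top[a^1,\dots,a^d]$ is triangular with diagonal entries $\pm c_j$. The initial design therefore has

$$\det(B^\top VB)\ge(dW)^{-d}\prod_jc_j^2 .$$

By Hadamard's inequality, every design has $\det(B^\top VB)\le\prod_jb_j^\top Vb_j\le\prod_jc_j^2$. An update multiplies $\det V$ by

$$\Big(1-\frac1{2d}\Big)^{d-1}\Big(1-\frac1{2d}+\frac{\|\bar a\|^2_{V^{-1}}}{2d}\Big).$$

This is at least $3/2$ when $d=1$ and at least $\frac74e^{-1/2}$ when $d\ge2$. Both exceed $e^{1/20}$. Hence step 2 runs at most $n_0$ times, which gives the bound on calls.

**One probe.** Fix the current $V$. Call an action *covered* if $\|\bar a\|^2_{V^{-1}}\le2d$, and let $Y$ be the supremum of $\langle v,\bar a\rangle$ over covered actions.

Write $v=V^{-1/2}g$ with $g$ standard Gaussian. Then $Y$ is $\sqrt{2d}$-Lipschitz in $g$. Its mean is at most $\sqrt{2d}\min\{\sqrt{2\log N},\mathbb E\|g\|\}\le\sqrt{2d}\sqrt{2h}$. By Gaussian concentration, except with probability $k^{-9/2}\le1/(8k)$,

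$$Y\le\sqrt{2d}\big(\sqrt{2h}+3\sqrt{\log k}\big)\le\sqrt{22d(h+\log k)}<\rho/\sqrt2. \tag{1}$$

Suppose that some action $a$ has $\|\bar a\|^2_{V^{-1}}>D=\rho^2/\log k$. By the Gaussian tail bound in Appendix E, $\langle v,\bar a\rangle\ge\rho$ with probability at least $1/(4k)$. With probability at least $1/(8k)$, this event and (1) both hold.

In that case, choose $j\in[n_2]$ with $2\sqrt{w(a)}\le2^j\le4\sqrt{w(a)}$ and put $\lambda=2^{-j}\rho$. Then

$$\langle v,a\rangle-\lambda w(a)\ge\frac{\rho\sqrt{w(a)}}2\ge\frac{\rho^2}{8\lambda}.$$

The query $v+\lambda\eta\hat\theta$ maximizes $\langle v,\cdot\rangle-\lambda w(\cdot)$. Its answer $a'$ thus satisfies

$$\langle v,a'\rangle\ge\lambda w(a')+\frac{\rho^2}{8\lambda}\ge\rho\sqrt{w(a')/2}.$$

By (1), $a'$ is not covered, so the procedure continues.

**Conclusion.** Each execution of step 2 ends the procedure with a design violating the bound with conditional probability at most $(1-\frac1{8k})^{n_1}\le1/(n_0T)$. A union bound over at most $n_0$ executions finishes the proof. ∎

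### A.2 Proof of Theorem 4.2

Since $W\le1+\sqrt T$, the number of calls follows from Theorem 4.1.

Fix a round in which the design satisfies its bound. Let $\mathbb E_a$ average over the played action, and let $a^*$ be an optimal action. Put $e=\theta^*(x_t)-\hat\theta_t$ and $\mathcal E_t=\mathbb E_a\langle e,a\rangle^2$. The sampling rule gives

$$\mathcal E_t\ge\|e\|_V^2,\qquad \mathbb E_a\hat\Delta(a)=\sum_a\nu(a)\frac{\hat\Delta(a)}{1+\eta\hat\Delta(a)}\le\frac1\eta .$$

The regret of the round equals $\mathbb E_a\hat\Delta(a)-\hat\Delta(a^*)+\langle e,a^*\rangle-\mathbb E_a\langle e,a\rangle$. By Cauchy–Schwarz and AM–GM,

$$\langle e,a^*\rangle\le\sqrt{Dw(a^*)\mathcal E_t}\le\frac1\eta+\hat\Delta(a^*)+\frac{\eta D\mathcal E_t}4,\qquad -\mathbb E_a\langle e,a\rangle\le\frac1\eta+\frac{\eta\mathcal E_t}4 .$$

The round therefore costs at most $3/\eta+\eta D\mathcal E_t/2$. Rounds with a failed design cost at most $2$ in total, in expectation. Summing,

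$$\mathcal R\le\frac{3T}\eta+\frac{\eta D\mathcal E}2+2=\sqrt{6DT\mathcal E}+2\le17\sqrt{d\,\kappa(k)\,T\mathcal E}+2. \qquad∎$$

## B Analysis of Pareto Optimality

We prove Lemma 5.3, taking $C_0$, and hence $Q$, sufficiently large. We may assume $M\le e^{2Q}$. Otherwise replace $M$ by $\lceil e^Q\rceil$, for which the minimum in the lemma already equals $T$.

### B.1 A Code of Reward Directions

Let $\mathcal X=[Q^8]$ and $K=Q^{38}$. Define $\xi(u)=(u,\ uu^\top-I_p/p)$, with the Euclidean norm on the first component and the Frobenius norm on the second. Then $\mathbb E\xi(u)=0$ and $\|\xi(u)\|^2\le2$.

**Lemma B.1.** There are values $v_1,\dots,v_K$ of $u$ and labels $\ell_i(x)\in[K]$, for $i\in[M]$ and $x\in\mathcal X$, with the following properties. Write $u_i(x)=v_{\ell_i(x)}$.

- **(C1)** Every query exposes $v_l$ for at most $2KQ^{-18}$ indices $l$.
- **(C2)** Each set $S_{x,l}=\{i:\ell_i(x)=l\}$ has at most $2M/K$ elements.
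- **(C3)** For all nonnegative weights $\omega_i$,

$$\frac1{|\mathcal X|}\sum_x\Big\|\sum_i\omega_i\xi(u_i(x))\Big\|^2\le2\sum_i\omega_i^2+Q^{-3}\Big(\sum_i\omega_i\Big)^2 .$$

*Proof.* Draw the $v_l$ as independent copies of $u$. Exposure means that $z(v_l)$ lies in an open halfspace determined by $q$. By the VC inequality, the expected largest deviation between empirical and true halfspace probabilities is $O(\sqrt{d/K})=O(Q^{-18.5})$. Also $\mathbb E\|K^{-1}\sum_l\xi(v_l)\|^2\le2/K$. By (H3) and Markov's inequality, we can fix a draw that satisfies (C1) and $\|K^{-1}\sum_l\xi(v_l)\|^2\le Q^{-3}/2$.

Now draw the labels independently and uniformly. By Hoeffding's inequality, (C2) fails with probability at most $Q^{46}e^{-2M/K^2}\le Q^{46}e^{-2Q^4}$.

For $i\ne j$, the variables $\langle\xi(u_i(x)),\xi(u_j(x))\rangle$ are independent across $x$, lie in $[-2,2]$, and have mean at most $Q^{-3}/2$. Their average exceeds $Q^{-3}$ with probability at most $e^{-Q^2/32}$. There are at most $e^{4Q}$ pairs, so some choice of labels satisfies (C2) and keeps all these averages at most $Q^{-3}$. Expanding the square gives (C3). ∎

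### B.2 Proof of Lemma 5.3

**Instances.** Set

$$\varepsilon=\min\Big\{\frac1{2s},\sqrt{\frac{p\log M}{200T}}\Big\},\qquad\theta_i(x)=\varepsilon\Psi^\top u_i(x),\qquad A^{(i)}=A_0\cup\{z(u_i(x)):x\in\mathcal X\}.$$

Let $\mathcal F=\{\theta_1,\dots,\theta_M\}$. Contexts are i.i.d. uniform, and rewards lie in $\{\pm1\}$. By (H1), all means have absolute value at most $1/2$.

Fix an oracle for $A_0$. Let the oracle for $A^{(i)}$ give the same answer whenever that answer is optimal in $A^{(i)}$. The runs on $(A^{(i)},\theta_i)$ and $(A_0,\theta_i)$ can then be coupled to coincide unless some query exposes some $u_i(x)$. Call this exposure event $H_i$.

Let $\mathbb P_i$ be the law of the run on $(A_0,\theta_i)$. Let $\mathbb P_0$ be its law on $A_0$ when rewards are fair signs. These laws are mutually absolutely continuous, so under each of them the policy plays in $A_0$ and makes at most $Q$ calls. Let $\bar{\mathbb P}$ draw $J$ uniformly from $[M]$ and then follow $\mathbb P_J$.

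**Stopped likelihood ratios.** Put $\mu_{i,t}=\varepsilon\langle u_i(x_t),\Psi a_t\rangle$. Starting from $L_{i,0}=1$, define

$$\chi_{i,t}=\mathbb I\{L_{i,t}\le\sqrt M\},\qquad L_{i,t}=L_{i,t-1}(1+\chi_{i,t-1}r_t\mu_{i,t}).$$

Each $L_{i,t}$ is a $\mathbb P_0$-martingale, and $\chi_{i,t}$ is nonincreasing in $t$. On $\{\chi_{i,t}=1\}$, the variable $L_{i,t}$ is the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rewards. Let $\omega_{i,t}=\chi_{i,t}L_{i,t}/M$, which is at most $M^{-1/2}$.

**Step 1: second moments.** For $S\subseteq[M]$, let $Z^S_t=M^{-1}\sum_{i\in S}L_{i,t}$ and $\pi_S=|S|/M$. Under $\mathbb P_0$, this is a martingale with mean $\pi_S$ and increments

$$Z_t^S-Z_{t-1}^S=\varepsilon r_t\Big\langle\sum_{i\in S}\omega_{i,t-1}u_i(x_t),\ \Psi a_t\Big\rangle .$$

The weights are determined before $x_t$ is drawn, and $\|\Psi a_t\|\le1$. Hence (C3) yields

$$\mathbb E_0(Z^S_t)^2\le(1+Q^{-3})\,\mathbb E_0(Z^S_{t-1})^2+2\pi_S/\sqrt M .$$

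Since $Q^{-3}\le1/T$ and $2T/\sqrt M\le1/K$, we obtain for all $t\le T$

$$\mathbb E_0(Z^S_t)^2\le3\pi_S(\pi_S+1/K). \tag{2}$$

**Step 2: the signal stays weak.** Apply (C3) again, using (2) with $S=[M]$:

$$\mathbb E_0\Big\|\sum_i\omega_{i,t-1}\xi(u_i(x_t))\Big\|\le\sqrt{2M^{-1/2}+6Q^{-3}}\le1/Q .$$

For $j\in\{1,2\}$, a change of measure gives $\bar{\mathbb E}[\chi_{J,t-1}\mu_{J,t}^j]=\mathbb E_0\sum_i\omega_{i,t-1}\mu_{i,t}^j$. We use the first component of $\xi$ for $j=1$ and the second for $j=2$. Together with $\mathbb E_0\sum_i\omega_{i,t-1}\le1$, this gives

$$\bar{\mathbb E}[\chi_{J,t-1}\mu_{J,t}]\le\frac\varepsilon Q,\qquad\bar{\mathbb E}[\chi_{J,t-1}\mu_{J,t}^2]\le\varepsilon^2\Big(\frac1p+\frac1Q\Big)\le\frac{2\varepsilon^2}p. \tag{3}$$

**Step 3: the true model is rarely stopped.** Since $\log(1+y)\le y$,

$$\log L_{J,T}\le\sum_t\chi_{J,t-1}\mu_{J,t}^2+\sum_t\chi_{J,t-1}\mu_{J,t}(r_t-\mu_{J,t}).$$

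Let $\Gamma=(\log M)/100\ge1$, so that $2T\varepsilon^2/p\le\Gamma$. By (3), the first sum has mean at most $\Gamma$. The second is a $\bar{\mathbb P}$-martingale with second moment at most $\Gamma$. Markov's inequality gives

$$\bar{\mathbb P}(\chi_{J,T}=0)\le\frac{\Gamma+\sqrt\Gamma}{\frac12\log M}\le0.04. \tag{4}$$

**Step 4: its directions are rarely exposed.** Let $\mathcal L\subseteq[K]$ be the random set of indices exposed during the run. By (C1), $|\mathcal L|\le2KQ^{-17}$. By (C2) and (2), $\mathbb E_0(Z_T^{S_{x,l}})^2\le18/K^2$. A change of measure, a union bound over $x$ and Cauchy–Schwarz give

$$\bar{\mathbb P}(H_J,\ \chi_{J,T}=1)\le\sum_x\mathbb E_0\sum_{l\in\mathcal L}Z_T^{S_{x,l}}\le Q^8\sqrt{2KQ^{-17}\cdot\frac{18}K}=\frac6{\sqrt Q}\le0.06. \tag{5}$$

**Step 5: regret.** Let $G=H_J^c\cap\{\chi_{J,T}=1\}$. By (4) and (5), $\bar{\mathbb P}(G)\ge0.9$. Since $|\mu_{J,t}|\le\varepsilon$ and $\chi_{J,t-1}=1$ on $G$, (3) gives

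$$\bar{\mathbb E}[\mathbb I_G\,\mu_{J,t}]\le\varepsilon/Q+0.1\varepsilon .$$

On the instance $(A^{(J)},\theta_J)$, the action $z(u_J(x_t))$ has mean $\varepsilon s$, and instantaneous regret is always nonnegative. By the coupling, the regret averaged over $J$ is at least

$$\sum_t\bar{\mathbb E}\big[\mathbb I_G(\varepsilon s-\mu_{J,t})\big]\ge\varepsilon T\Big(0.9s-0.1-\frac1Q\Big)\ge\frac34\varepsilon sT\ge\frac1{20}\min\big\{T,s\sqrt{pT\log M}\big\}.$$

Some index attains this average. ∎

## C Construction of Hiding Schemes

### C.1 Proof of Lemma 5.4

Suppose first that $h\le600\log Q$, so that $\kappa(Q)\le601$. Take $A_0=\{\pm e_1,\dots,\pm e_d\}$, $\Psi=I_d$, $u$ uniform on $A_0$ and $z(u)=u$. This is a $(d,1)$-hiding scheme with $2d$ actions.

Otherwise, let $n=\lfloor h/4\rfloor$ and $p=n\lfloor d/n\rfloor\ge d/2$. Let $\Psi$ project onto the first $p$ coordinates, which we divide into blocks of size $n$. In each block, take a $1$-net of the unit sphere with at most $3^n$ points, and let $A_0$ be the union of these nets. For every block $q_j$ of a query $q$,

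$$\max_{a\in A_0}\langle q,a\rangle\ge\|q_j\|/2 .$$

Let $u$ equal $\sigma/\sqrt n$ on a uniformly random block and zero elsewhere, with $\sigma$ uniform on $\{\pm1\}^n$. Put $z(u)=su$, padded with zeros, where $s^2=n/(144\log Q)\ge1$. Conditions (H1) and (H2) are immediate.

Given the block $j$, exposure requires $\langle q_j,\sigma\rangle>\sqrt n\|q_j\|/(2s)$. By Hoeffding's inequality, this has probability at most $e^{-n/(8s^2)}=Q^{-18}$, proving (H3).

Finally, $s^2p\ge c\,d\,\kappa(Q)$. Since $d\le Q\le N^{1/600}$ and $3^n\le N^{0.28}$, there are at most $d3^n+Q^8\le N$ actions. ∎

### C.2 Proof of Theorem 6.1

The upper bound follows from Theorem 4.2 with $k=\lceil\sqrt Q\rceil$, because $\log N\le m\log d\le m\log Q$. For the lower bound, we build a hiding scheme out of $m$-subsets.

**Encoding a number by signs.** Let $L=\lceil\log_2m\rceil$. A *register* consists of eight signs at each level $l=0,\dots,L$. If $S_l$ is the sum of the signs at level $l$, the value of the register is

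$$\frac{\sum_l2^{-l}S_l}{8\sum_l2^{-l}} .$$

We claim that for each $y\in[-\frac12,\frac12]\cup\{\pm1\}$, there is a random register in which every sign has mean $y$ and whose value is always within $1/m$ of $y$.

For $y=\pm1$, use constant signs. Otherwise we use randomized rounding with error feedback. Start with $e_{-1}=0$. At level $l$, round $8y+2e_{l-1}$ without bias to an adjacent even integer $S_l$, and set $e_l=8y+2e_{l-1}-S_l$.

By induction, $|e_l|\le2$, $|S_l|\le8$, $\mathbb Ee_l=0$ and $\mathbb ES_l=8y$. Choose the eight signs uniformly among those with sum $S_l$, so that each has mean $y$. Telescoping gives

$$\sum_l2^{-l}S_l=8y\sum_l2^{-l}-2^{-L}e_L ,$$

which proves the claim.

**The scheme.** Form $b=\lfloor d/(2m)\rfloor$ disjoint blocks, each containing $m$ pairs of items. An action selects one block and one item from each pair in it. It is therefore an $m$-subset described by $m$ signs. Group these signs into $n=\lfloor m/(8L+8)\rfloor$ registers, and fix any remaining signs to $+1$.

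Let $R=13\sqrt{\log Q}$ and $p=bn$. Let $\Psi a$ list the register values divided by $R$ in the selected block, with zeros in the other blocks. This map is linear, since each sign is a difference of two incidence coordinates. Let $A_0$ consist of the actions with $\|\Psi a\|\le1$.

As before, $u$ equals $\sigma/\sqrt n$ on a uniformly random block. Let $z(u)$ select that block and set every sign in register $j$ to $\sigma_j$. Then (H1) and (H2) hold with $s=\sqrt n/R$, which is at least $1$ because $m\ge C_0\log^2Q$.

**Verifying (H3).** Fix a query and the selected block. At a fractional point whose signs in register $j$ all equal $y_j$, the query's score has the form $c_0+\langle v,y\rangle$. By the claim, this point lies in the convex hull of $A_0$ whenever

$$y\in\big([-\tfrac12,\tfrac12]\cup\{\pm1\}\big)^n\quad\text{and}\quad\|y\|\le12\sqrt{\log Q}.$$

Indeed, the rounding error has norm at most $\sqrt n/m\le1$. Exposure therefore requires $\langle v,\sigma\rangle>\langle v,y\rangle$ for every such $y$.

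If $v$ has at most $144\log Q$ nonzero entries, then $y=\operatorname{sign}(v)$ rules out exposure. Otherwise, rescale $v$ so that $\sum_j\min\{v_j^2,\frac14\}=36\log Q$. Take $y_j=v_j$ when $|v_j|\le\frac12$, and $y_j=\operatorname{sign}(v_j)$ otherwise. Then $\|y\|^2\le144\log Q$, and

$$\mathbb P\big(\langle v,\sigma-y\rangle>0\big)\le\prod_je^{-v_jy_j}\cosh v_j\le\exp\Big(-\frac12\sum_j\min\{v_j^2,\tfrac14\}\Big)=Q^{-18}.$$

Here we used $\cosh t\le e^{t^2/2}$ for the small entries and $(1+e^{-1})/2\le e^{-1/8}$ for the large ones.

Finally, $s\sqrt p=n\sqrt b/R\ge c\sqrt{dm/\log Q}/\log m$. All instances used in the proof of Lemma 5.3 are now families of $m$-subsets, so that lemma gives the lower bound. ∎

## D Computational Results

We prove Theorem 6.2. We may assume $\beta<1/4$.

**The instance.** Let $n$ be a large power of $4$, let $\mathbb F$ be the field with $n$ elements, and index the $d=n^2$ coordinates by $\mathbb F^2$. The security parameter is $\lambda=\lceil n^\beta\rceil$, so $n$ and $T$ are polynomial in $\lambda$.

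Let $f$ be an injective one-way function, and draw $\sigma\in\mathbb F_2^\lambda$ uniformly. Draw a uniformly random $\mathbb F_2$-linear map $B$ from $\mathbb F_2^\lambda$ to the polynomials over $\mathbb F$ of degree less than $\lambda$. We condition on $B$ being injective, which changes its law negligibly.

Let $\varphi=B\sigma$, and let $g\in\{0,1\}^d$ be the indicator of the graph of $\varphi$. Define

$$z=\frac g{2\lambda},\qquad A=\{a:\|a\|\le1\}\cup\{z\},\qquad\theta^*=\varepsilon\Big(g-\frac{\mathbf 1}n\Big),\qquad\varepsilon=\sqrt{\frac n{16T}} .$$

There is a single context, and rewards lie in $\{\pm1\}$. All means have absolute value at most $\varepsilon n\le1/4$. For large $n$, every action in the ball has gap at least

$$\varepsilon\Big(\frac{n-1}{2\lambda}-\sqrt n\Big)\ge\frac{\varepsilon n}{4\lambda}.$$

The class is $\{\theta^*\}$. The forecaster outputs $0$ while its past squared error is at most $1$, and outputs $\theta^*$ afterwards. Its total error is at most $2$.

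**An efficient oracle.** The oracle's code contains only $B$ and $f(\sigma)$. Given a rational $q\ne0$, it forms the integer weights $\omega_j=\lceil n\max\{q_j,0\}/\|q\|\rceil$, which satisfy $\|\omega\|\le2n$. If $\langle q,z\rangle>\|q\|$, then

$$\langle\omega,g\rangle>2\lambda n\ge\sqrt\lambda\|\omega\| ,$$

so weighted list decoding (Appendix E) returns a list containing $\varphi$.

For each listed polynomial $\varphi'$, the program solves $B\sigma'=\varphi'$ and tests whether $f(\sigma')=f(\sigma)$. Only $\varphi$ can pass. If the program recovers $z$ and $\langle q,z\rangle>\|q\|$, it returns $z$. Otherwise it reports the maximizer $q/\|q\|$ in symbolic form. This oracle is exact and runs in polynomial time.

**A simulated run.** Run the policy with zero forecasts and fair-sign rewards, halting if it proposes an action outside the ball. Denote the law of this run, including the draw of $(B,\sigma)$, by $\mathbb P_0$. The run takes polynomial time given $(B,f(\sigma))$. Let $\mu_t=\langle\theta^*,a_t\rangle$ before halting, and $\mu_t=0$ from then on.

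For distinct $\alpha,\alpha'\in\mathbb F$, evaluation at these two points is a surjective $\mathbb F_2$-linear map. Thus $(\varphi(\alpha),\varphi(\alpha'))$ consists of $O(\log\lambda)$ random parities of $\sigma$, and the rest of $B$ can be sampled efficiently given the matrix of these parities. By the Goldreich–Levin theorem, the pair is computationally indistinguishable from uniform given $(B,f(\sigma))$.

Each of the $n^4$ terms in the expansion of $\langle g-\mathbf 1/n,a_t\rangle^2$ is bounded and involves at most two values of $\varphi$. Its expectation therefore changes negligibly if $\varphi$ is replaced by an independent, uniformly random function. For such a function, the second-moment matrix of $g-\mathbf 1/n$ is at most $I_d/n$. Hence

$$\mathbb E_0\sum_t\mu_t^2\le\frac{T\varepsilon^2}n+o(1)=\frac1{16}+o(1).$$

Let $G$ be the event that the run does not halt and $\sum_t\mu_t^2\le1$. If the run halts while $\sum_t\mu_t^2\le1$, the same history has positive probability in the real interaction. The proposed action is then feasible, so it equals $z$ and reveals $\sigma$. This has negligible probability because $f$ is one-way. By Markov's inequality, $\mathbb P_0(G)\ge3/4$ for large $n$.

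**The real run.** On $G$, the real law $\mathbb P$ has density $\Lambda=\prod_t(1+r_t\mu_t)$ with respect to $\mathbb P_0$. The variable $\Lambda'=\prod_t(1-r_t\mu_t)$ has $\mathbb P_0$-mean $1$, and $\Lambda\Lambda'=\prod_t(1-\mu_t^2)\ge e^{-2}$ on $G$. By Cauchy–Schwarz,

$$e^{-1}\mathbb P_0(G)\le\mathbb E_0\big[\mathbb I_G\sqrt{\Lambda\Lambda'}\big]\le\sqrt{\mathbb P(G)} .$$

So $\mathbb P(G)\ge1/14$. For large $n$, the regret averaged over $(B,\sigma)$ is at least

$$\frac T{14}\cdot\frac{\varepsilon n}{4\lambda}=\frac{d^{3/4}\sqrt T}{224\lambda}\ge d^{3/4-\beta}\sqrt T .$$

Some $(B,\sigma)$ attains this average. ∎

## E Existing Technical Results

**Gaussian inequalities** (Boucheron et al., 2013). If $F$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(F(g)>\mathbb EF(g)+Ly)\le e^{-y^2/2}$ for $y\ge0$. The maximum of $N$ centered Gaussians with variances at most $\sigma^2$ has mean at most $\sigma\sqrt{2\log N}$. For $y\ge1$, the standard Mills-ratio bound gives

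$$\mathbb P(g_1\ge y)\ge\frac{y}{1+y^2}\cdot\frac{e^{-y^2/2}}{\sqrt{2\pi}}\ge\frac14e^{-y^2}.$$

**VC inequality** (Devroye and Lugosi, 2001). For $K$ i.i.d. points in $\mathbb R^d$, the expected supremum over halfspaces of the absolute difference between empirical and true probability is at most $C\sqrt{(d+1)/K}$.

**Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Chapter 3). For square loss with predictions and outcomes in $[-1,1]$, the exponentially weighted average of $M$ experts with learning rate $1/8$ has regret at most $8\log M$. Averaging the vectors $\theta(x_t)$ with these weights gives a forecast $\hat\theta_t$. Its expected excess square loss over $\theta^*$ equals the error defined in Section 3.1.

**Weighted list decoding** (Guruswami and Sudan, 1999). Given nonnegative integer weights $\omega$ on $\mathbb F^2$, one can list all polynomials $\varphi$ of degree at most $\lambda$ with $\sum_\alpha\omega_{\alpha,\varphi(\alpha)}>\sqrt\lambda\|\omega\|_2$, in time polynomial in $|\mathbb F|$ and $\|\omega\|_1$.

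**Hard-core parities** (Goldreich and Levin, 1989). Let $f$ be one-way, let $\sigma\in\mathbb F_2^\lambda$ be uniform, and let $H$ be a uniform binary matrix with $\lambda$ columns and $O(\log\lambda)$ rows. Then $(f(\sigma),H,H\sigma)$ is computationally indistinguishable from $(f(\sigma),H,U)$, where $U$ is uniform and independent.
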